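# Non-Parametric Online Learning under Endlessly Evolving Features: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

Zhou, Yin and Wang [1] learn from a stream whose features appear and disappear. They compare each sample with older ones on shared features, using Jaccard weights. Their regret bound grows with the number of evolutions and the time of the last one, so it gives no guarantee if the features never settle.

This paper determines exactly which never-ending evolutions can be learned, assuming only that samples and features are drawn independently from two unknown populations.

- Sublinear regret against the Bayes classifier of every feature space is possible **if and only if** a matching condition holds between current features and past samples. One learner succeeds whenever any learner does (Theorem 1).
- The condition can hold when every feature is seen only twice and no two samples share two features. It can fail when consecutive Jaccard indices exceed 0.99.
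- Against kernel predictors, matching number $\nu$ gives minimax regret per round between orders $\nu^{-1/2}$ and $\nu^{-1/4}$. Both exponents are attained (Propositions 3–5).

The general learner takes exponential time. A polynomial-time learner covers the cases where features never return or are seen a bounded number of times (Proposition 6).

## CONTENTS

- S1 Symbols and Description
- S2 Theoretical Proofs
- S3 Evolution Settings
- S4 Time Analysis
- References

## S1. SYMBOLS AND DESCRIPTION

| Symbols | Description | Symbols | Description |
|---|---|---|---|
| $S_t$, $d_t$ | Feature set of round $t$ and its size | $z_t$, $\omega_j$ | Hidden sample and hidden feature |
| $x_{t,j}$ | Value of feature $j$ in round $t$ | $y_t$, $\hat y_t$ | Label and prediction |
| $G_t$ | Overlap graph | $\nu_t$ | Maximum matching size in $G_t$ |
| $n_{t,j}$ | Number of rounds $s<t$ with $j\in S_s$ | $n_t$ | $\min_{j\in S_t}n_{t,j}$ |
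| $A_t$ | Anchoring number | $R_d$ | Bayes risk with $d$ features |
| $\mathcal L$, $L$ | Convex loss and its Lipschitz constant | $H$ | Comparator norm |

**Data.** A *population* consists of three independent i.i.d. families $(z_t)$, $(\omega_j)$, $(\xi_{t,j})$ in standard Borel spaces, together with measurable maps giving

$$x_{t,j}=\varphi(z_t,\omega_j,\xi_{t,j})\in\mathbb R,\qquad y_t=y(z_t)\in\{-1,+1\}.$$

Label noise is part of $z_t$. This is the Aldous–Hoover form of an exchangeable array [2], and we assume no smoothness or low rank. It covers the random Gaussian projections used to create new features in [1], [3].

**Protocol.** A *schedule* is a fixed sequence of finite nonempty sets $S_t\subset\mathbb N$. In round $t$ the learner sees $S_t$ and $(x_{t,j})_{j\in S_t}$, predicts, and then sees $y_t$. It never sees any $z_t$ or $\omega_j$.

**Regret.** Let $R_d$ be the least error probability for predicting $y_1$ from $(\omega_j,x_{1,j})_{j\le d}$, and let $R_\infty=\lim_d R_d$. This benchmark knows both the population and what each current feature measures. Put

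$$\mathrm{Reg}_T=\sum_{t\le T}\big(\Pr(\hat y_t\ne y_t)-R_{d_t}\big).$$

Let $\mu_t=\mathbb E[y_t\mid(\omega_j,x_{t,j})_{j\in S_t}]$. By independence, conditioning also on the past and the learner's coins does not change $\mu_t$. Hence

$$\Pr(\hat y_t\ne y_t)-R_{d_t}=\mathbb E\big[|\mu_t|\,\mathbf 1\{\mu_t\hat y_t<0\}\big]\ge0.\tag{S1}$$

**Anchoring.** The bipartite graph $G_t$ joins a feature $j\in S_t$ to a round $s<t$ whenever $j\in S_s$. Define

$$A_t=\max(\nu_t,n_t),\qquad B_T(k)=\#\{t\le T:A_t<k\}.$$

The schedule is *anchored* if $B_T(k)=o(T)$ for every $k$.

## S2. THEORETICAL PROOFS

We use four standard facts. The first two hold for every individual data sequence.

- Exponential weights with rate $\eta$, $K$ experts and losses in $[0,1]$ has expected regret at most $(\ln K)/\eta+\eta T/8$ [4, Theorem 2.2].
- Gradient descent from $0$ on convex losses, with step $\eta$ and subgradients $\gamma_t$, has regret at most $\|\alpha^*\|^2/(2\eta)+\frac\eta2\sum_t\|\gamma_t\|^2$ against any $\alpha^*$ [5].
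- $G_t$ has a vertex cover of size $\nu_t$ (König's theorem).
- Along increasing σ-fields, Bayes risks converge to the Bayes risk of the limit σ-field (Lévy's upward theorem).

### A. Learnable Schedules

**Theorem 1:** A schedule admits a learner with $\mathrm{Reg}_T=o(T)$ for every population if and only if it is anchored. A single learner, which knows neither the population nor the schedule, achieves this on all anchored schedules.

The theorem follows from Propositions 1 and 2. We first show that knowing a few old samples can replace all knowledge of the features.

**Lemma 1:** Let $z$ and all other samples and features below be independent draws.

(a) For $i\ge1$, let $x_i$ and $x_i'$ be the values of feature $\omega_i$ on $z$ and on $z_i'$. As $m\to\infty$, the Bayes risk for $y(z)$ given $(x_i,x_i',z_i')_{i\le m}$ has limit at most $R_\infty$.

(b) For $j\le d$, let $x_j$ and $x'_{j,i}$ be the values of feature $\omega_j$ on $z$ and on $z'_{j,i}$. The Bayes risk given $(x_j)_{j\le d}$ and $(x'_{j,i},z'_{j,i})_{j\le d,\,i\le m}$ has limit at most $R_d$.

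*Proof 1 (Proof of Lemma 1):* By Lévy's theorem we may take $m=\infty$. For rational $q$, let $\Phi_q(z,\omega)=\Pr_\xi(\varphi(z,\omega,\xi)\le q)$.

**Part (a).** Regard $\Phi_q(z)=\Phi_q(z,\cdot)$ as a vector in the separable space $L^2(\omega)$, and let $\Sigma_q=\mathbb E[\Phi_q(z)\otimes\Phi_q(z)]$. Given $z$, the observable vectors

$$\Phi_q(z_i')\,\mathbf 1\{x_i'\le q,\ x_i\le q\}$$

are bounded and i.i.d. with mean $\Sigma_q\Phi_q(z)$. Their averages therefore recover $\Sigma_q\Phi_q(z)$.

If $u\in\ker\Sigma_q$, then $\mathbb E\langle u,\Phi_q(z)\rangle^2=0$. By separability, $\Phi_q(z)\perp\ker\Sigma_q$ almost surely, and so

$$\Phi_q(z)=\lim_{\lambda\downarrow0}(\Sigma_q+\lambda)^{-1}\Sigma_q\Phi_q(z).$$

Thus $\Phi(z)=(\Phi_q(z))_q$ is almost surely a function of the observations. Moreover, for measurable sets $E_j$,

$$\Pr(\omega_j\in E_j,\ x_j\le q_j\ \forall j\le d\mid z)=\prod_j\langle\mathbf 1_{E_j},\Phi_{q_j}(z)\rangle.$$

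Hence $(\omega_j,x_j)_{j\le d}$ is independent of $y(z)$ given $\Phi(z)$. The Bayes risk given $\Phi(z)$ is therefore at most $R_d$ for every $d$.

**Part (b).** For bounded $f$, averaging $f(z'_{j,i})\mathbf 1\{x'_{j,i}\le q\}$ over $i$ recovers $\langle f,\Phi_q(\cdot,\omega_j)\rangle_{L^2(z)}$. A countable dense set of such $f$ recovers $\Psi=(\Phi_q(\cdot,\omega_j))_{q,j}$. For $c=\pm1$,

$$\Pr(y(z)=c,\ x_j\le q_j\ \forall j\mid\omega_1,\dots,\omega_d)=\mathbb E_z\Big[\mathbf 1\{y(z)=c\}\prod_j\Phi_{q_j}(z,\omega_j)\Big].$$

The right side depends only on $\Psi$. Hence $\mathbb E[y\mid(\omega_j,x_j)_j]=\mathbb E[y\mid\Psi,(x_j)_j]$, so the Bayes rule is a function of the observations. ■

**Proposition 1:** There is a learner with the following property. For every population and $\epsilon>0$ there are $k$ and $c$ such that, for every schedule and every $T$,

$$\mathrm{Reg}_T\le\epsilon T+B_T(k)+c.\tag{S2}$$

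*Proof 2 (Proof of Proposition 1):* We may take $z_t$ real, since its space is standard Borel. Fix quantizers $Q_b:\mathbb R\to\mathcal Q_b$ with finite ranges, whose partitions successively refine and generate the Borel sets.

**Sub-learners.** A sub-learner is specified by positive integers $d_*,m,b$, rationals $p,\eta\in(0,1)$, and tables $\tau_\infty,\tau_1,\dots,\tau_{d_*}$. The table $\tau_\infty$ maps the observations of Lemma 1(a), quantized by $Q_b$, to a label. The table $\tau_d$ does the same for Lemma 1(b). These specifications form a countable list that does not depend on the population.

The sub-learner marks each round as a *landmark* independently with probability $p$. In round $t$ it selects inputs as follows, breaking ties by index.

- **Case 1:** $G_t$ has a matching of $m$ edges whose rounds are landmarks. Use these edges and $\tau_\infty$.
- **Case 2:** Otherwise, take the first $d=\min(d_t,d_*)$ features of $S_t$. If each can be assigned $m$ earlier landmarks containing it, with all $dm$ landmarks distinct, use these and $\tau_d$.

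If neither applies, the round is *lost* and the prediction is $+1$.

The only unobserved table inputs are the codes $Q_b(z_s)$ of landmarks. An *expert* guesses a code for every landmark and evaluates the tables with its guesses. The sub-learner runs exponential weights over these experts, with rate $\eta$ and the uniform product prior. Future codes do not affect present predictions, so no horizon is needed.

The expected number of landmarks up to $T$ is $pT$. Thus the expected regret against the *true* expert, whose guesses are all correct, is at most

$$pT\,\frac{\ln|\mathcal Q_b|}{\eta}+\frac{\eta T}{8}.\tag{S3}$$

**Choice of a good sub-learner.** Fix the population and make the following choices in order.

1. Choose $d_*$ with $R_{d_*}\le R_\infty+\epsilon$.
2. By Lemma 1 and Lévy's theorem, choose $m$, then $b$ and tables, with risks at most $R_\infty+\epsilon$ for $\tau_\infty$ and $R_d+\epsilon$ for $\tau_d$.
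3. Choose $\eta$, then $p$, so that (S3) is at most $\epsilon T$.
4. Choose $k$ with $d_*\Pr(\mathrm{Bin}(k,p)<d_*m)\le\epsilon$.

The selection of inputs depends only on the schedule and the landmark coins. The true expert's inputs therefore have exactly the quantized laws of Lemma 1. On a round that is not lost, its error probability is at most $R_{d_t}+2\epsilon$.

Suppose $A_t\ge k$. If $\nu_t\ge k$, a fixed matching of size $k$ contains $m$ landmarks with probability at least $1-\epsilon$. If $n_t\ge k$, then with probability at least $1-\epsilon$ each selected feature occurs in $d_*m$ earlier landmarks, and greedy assignment succeeds. Either way, the round is lost with probability at most $\epsilon$. This sub-learner thus has regret at most $4\epsilon T+B_T(k)$.

**Aggregation.** During rounds $2^{i-1}\le t<2^i$, run fresh exponential weights with rate $2^{-i/2}$ over the first $i$ sub-learners, each simulated from round 1. The additional regret against sub-learner number $\iota$ is at most $2^\iota+O(\sqrt T\log(2T))$. Rescaling $\epsilon$ gives (S2). ■

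**Remark 1:** The learner never has to identify the hidden variables. It pays for guessing them on a fraction $p$ of the rounds, and anchoring allows $p$ to be arbitrarily small. Guessing on a random subset recalls exhaustive sampling [6]. Lemma 1(a) is related to the similarity metric on graphons [7].

The converse comes from a symmetry that the learner cannot detect.

**Lemma 2:** Let all $z_s,\omega_j$ be standard Gaussian in $\mathbb R^D$, and let $x_{s,j}$ be a fixed function of $\langle z_s,\omega_j\rangle$. Suppose features $F\subseteq S_t$ and earlier rounds $C$ form a vertex cover of $G_t$. Put

$$V=\mathrm{span}\big(\{\omega_j:j\in F\}\cup\{z_s:s\in C\}\big),\qquad O=2P_V-I,$$

where $P_V$ is orthogonal projection. Let $\Theta$ replace $z_t$ by $Oz_t$ and $\omega_j$ by $O\omega_j$ for all $j\in S_t$. Then $\Theta$ preserves the joint law and leaves unchanged everything observed before $y_t$.

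*Proof 3 (Proof of Lemma 2):* Only $z_t$ and the $\omega_j$ with $j\in S_t\setminus F$ move. Given all other variables, $O$ is a fixed orthogonal matrix, so the law is preserved. Inner products in round $t$ are unchanged, as are earlier labels.

If $s<t$ and $j\in S_s\cap(S_t\setminus F)$, the cover property forces $s\in C$. Then $\langle z_s,O\omega_j\rangle=\langle Oz_s,\omega_j\rangle=\langle z_s,\omega_j\rangle$. ■

**Proposition 2:** For $k\ge1$, take the Gaussian population with $D=2k$, $x_{t,j}=\langle z_t,\omega_j\rangle$ and $y_t=\operatorname{sign}\langle v,z_t\rangle$, where $v$ is a unit vector. There is $c_k>0$ such that every learner, on every schedule, has

$$\mathrm{Reg}_T\ge c_kB_T(k).\tag{S4}$$

This holds even if the learner knows the population and the schedule.

*Proof 4 (Proof of Proposition 2):* Let $A_t<k$. We first find a cover with $F\ne S_t$ and $|F|+|C|<D$.

**Case 1:** $\nu_t<d_t$. A minimum cover has both properties.

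**Case 2:** $\nu_t=d_t$, so $d_t<k$. Choose $j\in S_t$ with $n_{t,j}<k$. Take $F=S_t\setminus\{j\}$, and let $C$ be the earlier rounds containing $j$.

Let $U=\mathrm{span}(\omega_j:j\in S_t)$ and $u=P_Uz_t$. Given the current features and their values, $z_t$ is Gaussian with mean $u$. Hence $\mu_t$ has the sign of $\langle v,u\rangle$, while $\mu_t'=\mu_t\circ\Theta$ has the sign of $\langle v,Ou\rangle$. The prediction is unchanged by $\Theta$, so (S1) gives

$$\Pr(\hat y_t\ne y_t)-R_{d_t}\ge\tfrac12\mathbb E\big[\min(|\mu_t|,|\mu_t'|)\,\mathbf 1\{\mu_t\mu_t'<0\}\big].\tag{S5}$$

Since $F\ne S_t$ and $V\ne\mathbb R^D$, almost surely $U\not\subseteq V$. Given $U$ and $V$, the vector $u$ is standard Gaussian in $U$. Thus $u\notin V$ almost surely, and $u,Ou$ form a positive angle.

The law of $(u,Ou)$ is rotation invariant, so $v^\perp$ separates them with probability $\mathbb E\angle(u,Ou)/\pi>0$. The right side of (S5) is therefore positive.

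That side depends only on $(d_t,|F|,|C|)$. Once $d_t\ge D$, we have $U=\mathbb R^D$ and it no longer depends on $d_t$. Let $c_k$ be the least of these finitely many positive values. All other rounds contribute nonnegatively by (S1). ■

**Remark 2:** The failure can be nearly total. Take any $D>\nu_t$ and a minimum cover. The label flips under $\Theta$ with probability

$$\frac{\mathbb E\angle(v,Ov)}{\pi}=1-\frac2\pi\,\mathbb E\arcsin\|P_Vv\|\ge1-\sqrt{\nu_t/D}.$$

Every learner errs with at least half this probability, although $R_{d_t}=0$ when $d_t\ge D$.

**Remark 3:** Both (S2) and (S4) are uniform over schedules. Theorem 1 therefore extends to random schedules independent of the data, with $\mathbb EB_T(k)$ in place of $B_T(k)$.

### B. Regret Rates

For rates we compare with a kernel ball, as [1] does. In this subsection $|x_{t,j}|\le1$, labels may be real, and $\mathcal L(\cdot,y)$ is convex and $L$-Lipschitz. Put $\bar\varphi=\mathbb E_\xi\varphi$ and define $M:L^2(\omega)\to L^2(z)$ by

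$$(Mw)(z)=\mathbb E_\omega[w(\omega)\bar\varphi(z,\omega)].$$

The functions $g=Mw$ with $\|w\|\le H$ form the radius-$H$ ball for the kernel $\mathbb E_\omega[\bar\varphi(z,\omega)\bar\varphi(z',\omega)]$. Random Fourier features give a multiple of the Gaussian kernel [8]. For real predictions $f_t$, put

$$\mathrm{Reg}^H_T=\sup_g\ \mathbb E\sum_{t\le T}\big(\mathcal L(f_t,y_t)-\mathcal L(g(z_t),y_t)\big).$$

An *$r$-fan* is a set of $r^2$ edges $(s_i,j_i)$ of $G_t$ with distinct rounds $s_i$, in which no feature occurs more than $r$ times. Let $r_t$ be the largest $r$ for which one exists. Fans then exist for all smaller $r$, and

$$\lfloor\sqrt{\nu_t}\rfloor\le r_t\le\nu_t.$$

The *fan learner* with parameter $r$ keeps a coefficient $\alpha_s$, initially zero, for each past sample. If $r_t\ge r$, it chooses an $r$-fan from the schedule alone and sets

$$\psi_t(s_i)=r^{-2}x_{t,j_i}x_{s_i,j_i},$$

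with all other coordinates zero. Otherwise it sets $\psi_t=0$. It predicts and updates by

$$f_t=\langle\alpha,\psi_t\rangle,\qquad\alpha\leftarrow\alpha-\eta\,\mathcal L'(f_t,y_t)\psi_t,\qquad\eta=\frac{Hr^{3/2}}{2L}.\tag{S6}$$

Each new label thus adjusts the coefficients of *old* support vectors.

**Proposition 3:** For every schedule, population and $T$, the fan learner satisfies

$$\mathrm{Reg}^H_T\le LH\Big(\frac{2T}{\sqrt r}+\#\{t\le T:r_t<r\}\Big).\tag{S7}$$

*Proof 5 (Proof of Proposition 3):* Fix $g=Mw$. Put $a=(MM^*+1/r)^{-1}Mw$ and $\tilde w=M^*a$. The singular value decomposition gives

$$\|a\|^2\le\frac{H^2r}{4},\qquad\|\tilde w\|\le H,\qquad\|M\tilde w-g\|^2\le\frac{H^2}{4r}.\tag{S8}$$

Compare with $\alpha_s^*=a(z_s)$ for $s\le T$. Since $\|\psi_t\|^2\le r^{-2}$, the expected regret against $\alpha^*$ is at most

$$\frac{TH^2r}{8\eta}+\frac{\eta L^2T}{2r^2}=\frac{LHT}{2\sqrt r}.$$

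It remains to compare $\langle\alpha^*,\psi_t\rangle$ with $g(z_t)$.

**Case 1:** $r_t<r$. Their difference is $|g(z_t)|\le H$.

**Case 2:** $r_t\ge r$. Condition on $z_t$, the noise of round $t$, and all $\omega_j$. The terms of

$$\langle\alpha^*,\psi_t\rangle=r^{-2}\sum_i x_{t,j_i}x_{s_i,j_i}a(z_{s_i})$$

are independent because the $s_i$ are distinct. The conditional variance is at most $\|a\|^2/r^2\le H^2/(4r)$. The conditional mean is $\sum_jp_jx_{t,j}\tilde w(\omega_j)$, where $p_j\le1/r$ is the fraction of fan edges using $j$.

Given $z_t$ alone, this last sum has independent terms, mean $(M\tilde w)(z_t)$, and variance at most $H^2\sum_jp_j^2\le H^2/r$. Adding the squared bias from (S8) gives

$$\mathbb E\big(\langle\alpha^*,\psi_t\rangle-g(z_t)\big)^2\le\frac{3H^2}{2r}.$$

Lipschitz continuity and $\frac12+\sqrt{3/2}<2$ now give (S7). ■

**Proposition 4:** Let $\mathcal L(f,y)=L|f-y|$ and $k,r\ge1$. For each bound below there is a population on which it holds for every learner and schedule:

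$$\mathrm{Reg}^H_T\ge\frac{LH}{5\sqrt k}\,\#\{t\le T:\nu_t<k\},\tag{S9}$$

$$\mathrm{Reg}^H_T\ge\frac{LH}{7\sqrt r}\,\#\Big\{t\le T:\sum_{j\in S_t}\min(n_{t,j},r)\le r^2\Big\}.\tag{S10}$$

*Proof 6 (Proof of Proposition 4):* In both populations $y=g(z)$ for a comparator $g$. It suffices to bound the learner's loss on each counted round.

**Bound (S9).** Use Lemma 2 with $D=2k$ and $x_{t,j}=\operatorname{sign}\langle z_t,\omega_j\rangle$. The choice $w(\omega)=H\langle v,\omega\rangle$ gives $g(z)=H\sqrt{2/\pi}\,\langle v,z\rangle/\|z\|$. For a minimum cover,

$$\mathbb E|f_t-y_t|\ge\tfrac12\mathbb E|g(z_t)-g(Oz_t)|=H\sqrt{2/\pi}\;\mathbb E\|P_{V^\perp}v\|\;\mathbb E\frac{|\langle v,z_t\rangle|}{\|z_t\|}.$$

Here $\mathbb E\|P_{V^\perp}v\|\ge\mathbb E\|P_{V^\perp}v\|^2=1-\nu_t/D\ge1/2$. The last factor equals $\mathbb E|\langle v,z_t\rangle|/\mathbb E\|z_t\|\ge\sqrt{2/(\pi D)}$. The product is at least $H/(\pi\sqrt{2k})\ge H/(5\sqrt k)$.

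**Bound (S10).** We use a symmetric Dawid–Skene model [9]. Let $z_t,\omega_j$ be fair signs, and let $x_{t,j}$ be a sign with mean $\gamma z_t\omega_j$, where $\gamma=1/(2\sqrt r)$. The choice $w(\omega)=H\omega$ gives $y_t=\gamma Hz_t$.

A sign with mean $u$ has Kullback–Leibler divergence between $u^2/2$ and $u^2$ from a fair sign. Mutual information with conditionally independent signs is at most the sum of their expected divergences from a fair sign.

The past labels reveal $z_s$ for $s<t$. Given the past, the $\omega_j$ are therefore independent; call their means $\beta_j$. We have

$$\tfrac12\mathbb E\beta_j^2\le I(\omega_j;\text{past})\le n_{t,j}\gamma^2,\qquad\text{so}\qquad\mathbb E\beta_j^2\le\frac{\min(n_{t,j},r)}{r}.$$

Given the past and $z_t$, the current values are independent with means $\gamma z_t\beta_j$. On a counted round, the posterior mean $\zeta$ of $z_t$ thus satisfies

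$$\tfrac12\mathbb E\zeta^2\le I\big(z_t;(x_{t,j})_{j\in S_t}\mid\text{past}\big)\le\gamma^2\sum_{j\in S_t}\mathbb E\beta_j^2\le\tfrac14.$$

Finally, $\mathbb E|f_t-y_t|\ge\gamma H(1-\mathbb E|\zeta|)\ge\gamma H(1-2^{-1/2})\ge H/(7\sqrt r)$. ■

**Remark 4:** By (S7) and (S9), the minimax kernel regret for absolute loss is sublinear exactly when $\#\{t\le T:\nu_t<k\}=o(T)$ for every $k$. The predictor in (S6) is a sparse, noisy relative of landmark predictors for similarity functions, where a quadratic loss in margin is also known [10].

## S3. EVOLUTION SETTINGS

For a given schedule, let $\mathcal R_T$ be the minimax value of $\mathrm{Reg}^H_T$ for the loss $L|f-y|$. The upper bounds below hold for every convex $L$-Lipschitz loss.

### A. Settings under Slow Evolution

Let $J$ be the Jaccard index. A schedule is anchored whenever

$$\sum_{2\le t\le T}\big(1-J(S_{t-1},S_t)\big)=o(T).$$

In particular, $o(T)$ evolutions at arbitrary times are harmless.

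To see this, fix $k$. For all but $o(T)$ rounds, the last $k$ steps have total distance below $1/(2k^2)$. Since $1-J$ is a metric, fewer than $d_t/(2k)$ current features are then absent from at least one of the previous $k$ rounds. If $d_t\le2k$, this gives $n_t\ge k$. Otherwise it gives $\nu_t\ge k$.

A Jaccard index merely close to one does not suffice. Suppose $w$ features are born in every round and each lives for $\ell$ rounds. After round $\ell$, consecutive sets have $J=(\ell-1)/(\ell+1)$, but $A_t<\ell$. Remark 2 with $D=w\ell$ forces error at least $(1-w^{-1/2})/2$ while the Bayes risk is zero.

### B. Settings under Evolution without Return

Suppose each feature occupies an interval of rounds, as in all three scenarios of [1]. Let $h_t$ be the largest $h$ such that $h$ current features have age $n_{t,j}\ge h$.

These features and the last $h_t$ rounds form a complete bipartite graph. Conversely, at most $h_t$ current features are older than $h_t$, and together with the last $h_t$ rounds they cover $G_t$. Hence $h_t\le\nu_t\le2h_t$.

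**Proposition 5:** For every schedule without return,

$$\frac{LH}{5(1+\ln T)}\sum_{t\le T}\frac1{\sqrt{1+\nu_t}}\le\mathcal R_T\le4LH\sum_{t\le T}\frac1{\sqrt{1+\nu_t}}.\tag{S11}$$

*Proof 7 (Proof of Proposition 5):* Sort the matching numbers increasingly. Applying (S9) with $k=1+\nu_{(i)}$ gives $(1+\nu_{(i)})^{-1/2}\le5\mathcal R_T/(LHi)$. Summing over $i$ proves the lower bound.

For the upper bound, predict zero if $h_t=0$, at cost at most $LH$. Otherwise let $h=h_t$, let $I$ be the $h$ oldest features, and put $\chi_s=h^{-1/2}(x_{s,j})_{j\in I}$. Run linear gradient descent with step $H/(L\sqrt h)$ on the last $h$ rounds, and predict with the average iterate.

Given the $\omega_j$, these rounds and round $t$ are i.i.d. The vector $\theta=h^{-1/2}(w(\omega_j))_{j\in I}$ has $\mathbb E\|\theta\|^2\le H^2$. The gradient descent bound and Jensen's inequality give expected excess loss at most $LH/\sqrt h$ against $\theta$.

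Also $\mathbb E|\langle\theta,\chi_t\rangle-g(z_t)|\le H/\sqrt h$, by the usual random-feature variance bound [8]. The total is $2LH/\sqrt h$, and $1+\nu_t\le3h$. ■

### C. Settings under Thin Overlap

Call a schedule *thin* if any two rounds share at most one feature. Then $r_t\ge r$ holds exactly when $\sum_{j\in S_t}\min(n_{t,j},r)\ge r^2$. Propositions 3 and 4 give

$$\frac17\max_r\frac{\#\{t\le T:r_t<r\}}{\sqrt r}\le\frac{\mathcal R_T}{LH}\le\min_r\Big(\frac{2T}{\sqrt r}+\#\{t\le T:r_t<r\}\Big).\tag{S12}$$

For example, take any simple graph on the rounds with finite positive degrees. Let each edge be a feature seen only at its two endpoints. Then $\nu_t$ is the number of earlier neighbors of $t$. If this tends to infinity, however slowly, Theorem 1 gives Bayes consistency for every population. Yet the Jaccard index between $S_t$ and any earlier set is at most $1/\nu_t$.

Table S1 shows that both extreme rates occur with identical matching numbers. Its first row follows from (S9) and (S11), and its second from (S12).

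**TABLE S1:** Two schedules with $\nu_t=\min(\nu,t-1)$, for $T\ge\nu^{5/4}$.

| Schedule | $\mathcal R_T$ |
|---|---|
| Sliding window $S_t=\{t,\dots,t+\nu\}$ | $\Theta(LHT\nu^{-1/2})$ |
| One feature for each pair of rounds at distance at most $\nu$ | $\Theta(LHT\nu^{-1/4})$ |

For general schedules, the exact rate between these extremes remains open.

### D. Comparison with Earlier Work

- **OLEF-KL** [1] supplies the idea of comparing samples on shared features. Its bounds are stated without distributional assumptions, but are useful only if evolution stops early.
- **FESL** [3], **OLSF** [11] and the **kernel ortho-mapping method** [12] treat particular patterns: replacement with an overlap period, or growing feature sets. They do not characterize learnable schedules.
- **Learning with missing values** [13]–[15] concerns a fixed finite collection of features. Here every feature may vanish after two observations.
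- **Matrix estimation.** Borgs et al. [16] treat finite-rank latent variable models under uniformly random sampling with at least polylogarithmic degree. Chatterjee [17] characterizes deterministic patterns permitting stable low-rank completion, which must be dense. We predict labels, allowing arbitrary sparse patterns and arbitrary measurable $\varphi$.
- **Crowdsourcing.** Ma et al. [18] give a graph criterion for learning the skills of finitely many workers in the one-coin model.
- **Universal learning.** Hanneke [19] introduced the goal of one learner that succeeds whenever any can. His criterion concerns the process of samples in a fixed space, whereas ours concerns the changing space itself.

## S4. TIME ANALYSIS

The fan learner needs one maximum-flow computation in $G_t$ and $O(r^2)$ further operations per round. It uses each label once, but retains past values of features that may reappear. The learner of Proposition 1 enumerates exponentially many experts. This can be avoided in two opposite regimes.

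**Proposition 6:** There is a learner, running in time polynomial in the size of the observed stream, with the following property. It has $\mathrm{Reg}_T=o(T)$ for every population on every anchored schedule in which either features never return, or each feature occurs at most $\ell$ times for some unknown finite $\ell$.

*Proof 8 (Proof of Proposition 6):* For each case we give a countable list of sub-learners, one of which has $\limsup\mathrm{Reg}_T/T\le3\epsilon$. The aggregation in Proof 2 then combines both lists. It runs only $O(\log t)$ sub-learners at time $t$, which we order by the size of their parameters.

**Case 1: no return.** Sub-learner $k$ takes the $d=\min(d_t,k)$ oldest current features. It runs a universally consistent nearest-neighbor rule [20] on the past rounds containing all of them.

Choose $k$ with $R_k\le R_\infty+\epsilon$. Consistency holds conditionally on the $\omega_j$. By dominated convergence, there is $n_0$ such that $n_0$ or more samples give risk at most $R_d+\epsilon$ for every $d\le k$.

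If $A_t\ge2\max(k,n_0)$, then $n_t\ge n_0$ or $h_t\ge\max(k,n_0)$. Enough samples are then available, and the excess risk is at most $2\epsilon$.

**Case 2: at most $\ell$ occurrences.** Here $n_t<\ell$, so for every $K$ only $o(T)$ rounds have $\nu_t<K$. A sub-learner has parameters $(\ell,b,k)$. It denoises a kernel and then applies a nonlinear transformation.

*Selecting edges.* Give each feature an independent uniform ticket in $\{1,\dots,\ell\}$. The feature is usable only at the occurrence named by its ticket. In round $t$, fix a maximum matching from the schedule and keep $k$ edges with usable features, if possible. Otherwise predict arbitrarily. The expected number of such failures is $o(T)$, and no feature is selected twice.

Enumerate the rationals as $q_1,q_2,\dots$. With the notation of Proof 1, put

$$\Phi^b(z)=b^{-1/2}(\Phi_{q_i}(z))_{i\le b},\qquad\mathcal K(z,z')=\langle\Phi^b(z),\Phi^b(z')\rangle\in[0,1].$$

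A selected edge $(s,j)$ yields the observation

$$o_{ts}=b^{-1}\sum_{i\le b}\mathbf 1\{x_{t,j}\le q_i,\ x_{s,j}\le q_i\}.$$

Given the tickets and all hidden samples, these observations are independent with means $\mathcal K(z_t,z_s)$.

*Denoising.* We use Christiano's log-determinant regularizer [21]. For a power of two $n$ and rounds $n/2\le t<n$, process the selected edges sequentially. Run follow-the-regularized-leader with losses $(X_{ts}-o_{ts})^2$ over the $n\times n$ matrices $X\succeq0$ with diagonal at most one. The regularizer is $-\sqrt k\log\det(I+X)$, whose range is at most $n\sqrt k$.

With $Y=I+X$, its second derivative in a symmetric direction $\Delta$ satisfies, for all $s,t$,

$$\sqrt k\,\|Y^{-1/2}\Delta Y^{-1/2}\|_F^2\ge\frac{\sqrt k\,\Delta_{ts}^2}{Y_{tt}Y_{ss}}\ge\frac{\sqrt k}{4}\Delta_{ts}^2.$$

It is thus $\sqrt k/4$-strongly convex in the maximum-entry norm, in which the losses are 4-Lipschitz.

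For $E$ convex $G$-Lipschitz losses and a $\sigma$-strongly convex regularizer, the regret is at most the regularizer's range plus $EG^2/\sigma$ [22, Theorem 2.11]. Here $E\le kn$, giving $65n\sqrt k$. Solving the convex programs to inverse-polynomial accuracy takes polynomial time and preserves this order.

Let $\hat{\mathcal K}_{ts}\in[-1,1]$ be the prediction made before $o_{ts}$ is read. The true Gram matrix is feasible. Conditional unbiasedness and summation over the dyadic periods therefore give

$$\mathbb E\sum_{\text{selected edges up to }T}\big(\hat{\mathcal K}_{ts}-\mathcal K(z_t,z_s)\big)^2=O(T\sqrt k).\tag{S13}$$

*Predicting.* Set $\psi_t(s)=k^{-1}\exp(\hat{\mathcal K}_{ts})$ on the selected rounds $s$, and zero elsewhere. Run gradient descent on the hinge loss of $f_t=\langle\alpha,\psi_t\rangle$ with step $\sqrt k$. Predict a random sign whose mean is $f_t$ clipped to $[-1,1]$. Its error probability is at most half the hinge loss.

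By Proof 1 and Lévy's theorem, for large $b$ the Bayes rule $y^*$ given $\Phi^b(z)$ has risk at most $R_\infty+\epsilon$.

The integral operator with kernel $\exp\mathcal K$ is injective on the square-integrable functions of $\Phi^b$. Indeed, a function $f$ in its null space satisfies

$$\sum_{i\ge0}\frac1{i!}\big\|\mathbb E[f\,(\Phi^b)^{\otimes i}]\big\|^2=0.$$

Since $\Phi^b$ is bounded, the Fourier transform of the signed measure with density $f$ vanishes, so $f=0$. The operator is also self-adjoint, and hence has dense range. There is therefore a bounded $a$ such that

$$g(z)=\mathbb E_{z'}\big[a(z')\exp\mathcal K(z,z')\big]\quad\text{satisfies}\quad\mathbb E|g-y^*|\le\epsilon.$$

Half the hinge risk of $g$ is at most $R_\infty+2\epsilon$. Compare with $\alpha_s^*=a(z_s)$. With constants depending only on $\|a\|_\infty$, there are three costs:

- Gradient descent costs $O(T/\sqrt k)$, since $\|\psi_t\|^2\le e^2/k$.
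- Replacing $\hat{\mathcal K}$ by $\mathcal K$ costs $O(Tk^{-1/4})$, by (S13) and Cauchy–Schwarz.
- Replacing the average over $k$ distinct earlier samples by its mean $g(z_t)$ costs $O(T/\sqrt k)$.

For large $k$ these total at most $\epsilon T$. Since $R_\infty\le R_{d_t}$, the claim follows. ■

**Remark 5:** Whether polynomial time suffices on every anchored schedule remains open.
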